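# Learning Low-rank Tensors with the Nuclear Norm: Sharp Sample Complexity and Statistical Suboptimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Gaussian measurements nuclear norm minimization needs to recover a real tensor of order $K$, side length $d$ and CP rank $r\le d$. Such a tensor has at most $rKd$ parameters, but the known worst-case guarantees scale as $r^{K-1}d$. We show that the larger rate is the true one. For every fixed order, the worst-case sample complexity is $\asymp r^{K-1}d$, and the worst-case denoising risk is $\asymp\sigma^2r^{K-1}d$ even under oracle tuning. The cost of the order appears already at rank two, where explicit tensors require $2^{K-1}d$ measurements. For a family of rank-two tensors we also find how the sample complexity depends on the angle between the factors, and we bound the reconstruction error from below when recovery fails. All lower bounds concern exact solutions of the convex program and use no computational assumption.

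## 1 Introduction

### 1.1 Motivation

Low-rank tensors are a standard model for regression with multiway covariates and for relational data. For matrices, the rank constraint has an essentially lossless convex surrogate: nuclear norm minimization recovers any rank-$r$ matrix of size $d\times d$ from $O(rd)$ Gaussian measurements (Candès and Plan, 2011). The tensor nuclear norm is built on the same principle. Its unit ball is the convex hull of the unit rank-one tensors (Chandrasekaran et al., 2012). It is also the penalty induced by $K$th-power weight decay on an overparameterized CP factorization (Friedland and Lim, 2018; Lacroix et al., 2018).

Let $\Theta\in(\mathbb R^d)^{\otimes K}$ have CP rank at most $r$. We observe
$$y_i=\langle\mathcal X_i,\Theta\rangle,\qquad i=1,\dots,n,\tag{1}$$
where the $\mathcal X_i$ have independent standard Gaussian entries. A rank-constrained search identifies $\Theta$ once $n>rKd$. The available worst-case analyses of the nuclear norm ask for about $r^{K-1}d$ measurements. The two rates agree for matrices and differ at every higher order. This article determines whether the gap comes from the analysis or from the estimator.

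### 1.2 Related Work

*Upper bounds for the tensor nuclear norm.* Yuan and Zhang (2016, 2017) constructed large subsets of its subdifferential; see also Guan et al. (2025). Raskutti et al. (2019) used this weak decomposability to obtain rates quadratic in the rank at order three. The factor $r^{K-1}$ enters through the inequality $\|\Theta\|_*\le r^{(K-1)/2}\|\Theta\|_F$ (Hu, 2015; Wang and Li, 2020, Lemma 2). These arguments use only that every mode of $\Theta$ spans at most $r$ dimensions, which is much weaker than low CP rank. To our knowledge, no matching lower bound has been published.

*Other convex surrogates.* Sums of nuclear norms of unfoldings are suboptimal in $d$ (Mu et al., 2014; Oymak et al., 2015). Those lower bounds do not apply to the tensor nuclear norm, whose dependence on $d$ is optimal. For other norms with near-linear dependence on $d$, the correct dependence on $r$ is discussed and left open by Ghadermarzy et al. (2019), Harris et al. (2023) and López et al. (2024).

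*Incoherent factors.* Under incoherence conditions, a CP decomposition can attain the nuclear norm (Tang and Shah, 2015). The matrix guarantee under model (1) needs no condition on the factors, and we impose none.

*Super-resolution and extremal polynomials.* Total variation minimization cannot resolve two nearby spikes of opposite sign (Duval and Peyré, 2015). It replaces them with an alternating comb (Condat, 2020), as in the interpolation formula of Riesz (1914). We use this comb. The multilinear form that certifies it is the Chebyshev form (Agrachev et al., 2020), which is known to attain its norm at nonsymmetric arguments (Carando and Rodríguez, 2019). The comb alone has only $K$ terms. Our main step shows that it can be spread over all those nonsymmetric maximizers without changing the tensor or the cost.

### 1.3 Our Contributions

First, we determine the worst-case sample complexity and denoising risk of the tensor nuclear norm, up to constants, at every fixed order. Both scale as $r^{K-1}d$. In the worst case, the estimator therefore gains no more from CP rank $r$ than from multilinear rank $(r,\dots,r)$.

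Second, we show that exponential dependence on the order cannot be avoided. If two distinct unit vectors $a,b$ make an angle below $\pi/K$, then $a^{\otimes K}-b^{\otimes K}$ is almost surely not recovered from fewer than $2^{K-1}d$ measurements. This is tight up to a polynomial factor in $K$. An exponential lower bound also holds for every other linear design, including tensor completion.

Third, we describe the passage from exponential to polynomial sample complexity as that angle grows. We also show that, well below the recovery threshold, the noiseless error decays at most polynomially in $n$.

### 1.4 Notation and Organization

Throughout, $K\ge3$, $2\le r\le d$, and all tensors are real unless stated otherwise. The letters $c,C$ denote positive absolute constants that may change between occurrences. The standard basis of $\mathbb R^d$ is $e_0,\dots,e_{d-1}$.

An *atom* is a tensor $x_1\otimes\cdots\otimes x_K$ with unit vectors $x_k$. The spectral norm $\|G\|_\sigma$ is the largest inner product of $G$ with an atom. The nuclear norm $\|\Theta\|_*$ is the least total weight of a nonnegative combination of atoms equal to $\Theta$. The two norms are dual, and the subdifferential of the nuclear norm is
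$$\partial(\Theta)=\{G:\|G\|_\sigma\le1,\ \langle G,\Theta\rangle=\|\Theta\|_*\}.$$
We identify a tensor with its multilinear form.

Section 2 defines the estimators and the hard instances, and Section 3 states the results. Section 4 contains the proofs, which draw on the lemmas of Appendix A. Section 5 concludes.

## 2 Model

### 2.1 Recovery and Denoising

Write $A$ for the measurement map in (1). The nuclear norm estimator is
$$\hat\Theta\in\arg\min\{\|X\|_*:AX=A\Theta\}.\tag{2}$$
Let $N(\Theta)$ be the least $n$ for which $\Theta$ is the unique solution of (2) with probability at least $1/2$. This probability is nondecreasing in $n$.

In the denoising model we observe $Y=\Theta+\sigma g$, where $g$ is a standard Gaussian tensor, and compute
$$\hat\Theta_\lambda=\arg\min_X\left\{\tfrac12\|Y-X\|_F^2+\lambda\|X\|_*\right\}.$$
Its oracle risk is $R_\sigma(\Theta)=\mathbb E\inf_{\lambda\ge0}\|\hat\Theta_\lambda-\Theta\|_F^2$. A lower bound on $R_\sigma$ applies to every rule for choosing $\lambda$. We write $N(K,r,d)$ and $R_\sigma(K,r,d)$ for the suprema over nonzero tensors of CP rank at most $r$.

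For comparison, when $n>rKd$, the tensor $\Theta$ is almost surely the only tensor of rank at most $r$ consistent with (1). Indeed, the competitors form a semialgebraic set of dimension at most $rKd$, and each imposes $n$ independent linear conditions on $A$.

### 2.2 Two Families of Low-rank Tensors

For a unit vector $v\perp e_0$, put $x_v(\theta)=\cos\theta\,e_0+\sin\theta\,v$. For $\boldsymbol\theta\in\mathbb R^K$, put
$$X_v(\boldsymbol\theta)=x_v(\theta_1)\otimes\cdots\otimes x_v(\theta_K).$$
We omit the subscript when $v=e_1$.

**Example 1** (Rank two). For $0<\varphi\le\pi/4$, let
$$\Theta_\varphi=x(\varphi)^{\otimes K}-x(-\varphi)^{\otimes K}.$$
Up to a rotation, this is $a^{\otimes K}-b^{\otimes K}$ for any unit vectors $a,b$ at angle $2\varphi$.

**Example 2** (A limit of rank $m+2$). Let $v^{[k,l]}$ be the atom with $v$ in modes $k,l$ and $e_0$ elsewhere. Define
$$T(v)=-\frac1{K^2}\frac{d^2}{d\theta^2}x_v(\theta)^{\otimes K}\Big|_{\theta=0}=\frac1Ke_0^{\otimes K}-\frac2{K^2}\sum_{k<l}v^{[k,l]}.$$
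Let $\mathbb S$ be the unit sphere of $\operatorname{span}(e_1,\dots,e_m)$, and let $\Theta^{(m)}$ be the average of $T(v)$ over $\mathbb S$.

Take the vertices $v_0,\dots,v_m$ of a regular simplex inscribed in $\mathbb S$. They have the same first and second moments as the uniform measure on $\mathbb S$. Taylor expansion therefore gives
$$\Theta^{(m)}=\lim_{t\to0}\frac2{K^2t^2}\Big(e_0^{\otimes K}-\frac1{m+1}\sum_{i=0}^mx_{v_i}(t)^{\otimes K}\Big).$$
Thus $\Theta^{(m)}$ is a limit of tensors of rank at most $m+2$. This degeneration is of the type used by Coppersmith and Winograd (1990).

## 3 Statistical Properties

### 3.1 Performance Upper Bound

We begin with the bound to be matched. It follows the approach of Yuan and Zhang (2016, 2017), and we include a proof to track the dependence on $K$.

**Theorem 1** (Upper bound). *We have*
$$N(K,r,d)\le CK^3(\log K)\,r^{K-1}d,\qquad R_\sigma(K,r,d)\le C\sigma^2K^3(\log K)\,r^{K-1}d.$$

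### 3.2 Matching Lower Bound

Set $m=\max(1,r-2)$ and
$$B=\sum_{s=0}^{K-1}\binom{K-1}{s}\binom{m+s-1}{s},\qquad D=B\,\{m+1+K(d-m-1)\}.$$
The second binomial coefficient is at least one, and the last summand is at least $m^{K-1}/(K-1)!$. Since $m\ge r/3$,
$$D\ge d\cdot\max\Big\{2^{K-1},\ \frac{(r/3)^{K-1}}{(K-1)!}\Big\}.\tag{3}$$

**Theorem 2** (Lower bound for recovery). *If $r\le3$, let $\Theta_0=\Theta_\varphi$ for any $0<\varphi<\pi/(2K)$. If $r\ge4$, let $\Theta_0=\Theta^{(m)}$. Suppose $n<D$.*

*(i) When $\Theta=\Theta_0$, the true tensor is almost surely not a solution of (2).*

*(ii) For every $\epsilon>0$, there is a neighborhood of $\Theta_0$ in which every $\Theta$ solves (2) with probability at most $\epsilon$.*

*Consequently, $N(K,r,d)\ge D$.*

By part (ii), recovery fails on a nonempty relatively open set of tensors of rank at most $r$. The symmetry of the examples is therefore inessential.

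**Theorem 3** (Lower bound for denoising). *For every $\sigma>0$, we have $R_\sigma(K,r,d)\ge\sigma^2(D-1)$.*

Theorems 1–3 and inequality (3) give the sharp rates.

**Corollary 1.** *For fixed $K$, uniformly over $2\le r\le d$,*
$$N(K,r,d)\asymp r^{K-1}d,\qquad R_\sigma(K,r,d)\asymp\sigma^2r^{K-1}d.$$
*For $r=2$ and all $K,d$, both $N$ and $R_\sigma/\sigma^2$ equal $2^Kd$ up to a factor polynomial in $K$.*

Changing the measurements does not remove the exponential cost.

**Proposition 1** (Arbitrary designs). *Let $0<\varphi<\pi/(2K)$, and let $A$ be any linear map with fewer than $2^K-2$ outputs. When $\Theta=\Theta_\varphi$, the true tensor is not the unique solution of (2).*

### 3.3 Phase Diagram

We now study Example 1 at larger angles. The governing quantity is
$$H=\min\Big\{K,\ \frac1{K\varphi^2}\Big\}.$$
When $K\varphi^2$ is small, it is comparable to the squared Frobenius distance between the two rank-one components. The next result quantifies how far the estimator is from the truth.

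**Theorem 4** (Noiseless error). *Let $\Theta=\Theta_\varphi$ and $d\le n\le c\,d\,e^{cH}$. With probability at least $1-2e^{-n/2}$, every solution of (2) satisfies*
$$\frac{\|\hat\Theta-\Theta\|_F}{\|\Theta\|_F}\ge\frac c{\sqrt K}\Big(\frac dn\Big)^C.$$

**Theorem 5** (Phase transition). *For $0<\varphi\le1/(100\sqrt K)$,*
$$c\,d\,e^{cH}\le N(\Theta_\varphi)\le CK^6\,d\,e^{CH}.$$

Table 1 lists the resulting regimes. Within the range of Theorem 5, the ratio $N(\Theta_\varphi)/d$ is polynomial in $K$ exactly when the two components are at distance $\Omega(1/\sqrt{\log K})$.

| Half-angle | Nuclear norm | Rank constraint |
|---|---|---|
| $\varphi<\pi/(2K)$ | $2^Kd$ | $d$ |
| $1/K\lesssim\varphi\ll(K\log K)^{-1/2}$ | $d\exp\{\Theta(1/(K\varphi^2))\}$ | $d$ |
| $(K\log K)^{-1/2}\lesssim\varphi\le1/(100\sqrt K)$ | $d$ | $d$ |

*Table 1: Measurements needed to recover $\Theta_\varphi$, with polynomial factors in $K$ suppressed.*

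## 4 Proofs

### 4.1 Proof of Theorem 1

Put $\delta(\Theta)=\mathbb E\operatorname{dist}^2(g,\operatorname{cone}\partial(\Theta))$. By Lemma 1, it suffices to bound $\delta(\Theta)$.

Let $P_k$ be the orthogonal projection onto an $r$-dimensional space containing the mode-$k$ factors of $\Theta$, and let $P=P_1\otimes\cdots\otimes P_K$. Applying $P$ to any subgradient gives $G\in\partial(\Theta)$ with $G=PG$. Lemma 2(i) gives $\|G\|_F^2\le r^{K-1}$.

Expand the identity as $\bigotimes_k(P_k+P_k^\perp)$, and let $Q$ be the sum of the terms with at least two factors $P_k^\perp$. Then $Q\Theta=0$ and $\operatorname{rank}(I-Q)\le Kr^{K-1}d$.

Fix an atom $X=\bigotimes_kx_k$ and put $\beta=\|PX\|_F$. Consider independent events with probabilities $\|P_k^\perp x_k\|^2$. At least one occurs with probability $1-\beta^2$, and at least two occur with probability $\|QX\|_F^2$. Conditioning on the first event to occur shows that
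$$\|QX\|_F\le1-\beta^2\le2(1-\beta).$$
Grouping terms by the first two modes that carry $P_k^\perp$ writes $QX$ as a sum of $\binom K2$ orthogonal rank-one tensors. Hence
$$|\langle Qg,X\rangle|\le\lambda(1-\beta),\qquad\lambda=\sqrt2K\|g\|_\sigma.$$
Also $|\langle G,X\rangle|\le\beta$. It follows that $G+Qg/\lambda\in\partial(\Theta)$, so
$$\delta(\Theta)\le2\,\mathbb E\|(I-Q)g\|_F^2+2r^{K-1}\mathbb E\lambda^2\le CK^3(\log K)r^{K-1}d,$$
by Lemma 2(ii). ∎

### 4.2 Proof of Theorem 2

The following lemma turns an optimal decomposition with $K$ atoms into one supported on a $(K-1)$-dimensional family.

**Spreading Lemma.** *Fix $v$ and $\psi$, and let $\varphi_j=(\psi+j\pi)/K$. Suppose*
$$W=\sum_{j=0}^{K-1}w_j(-1)^jx_v(\varphi_j)^{\otimes K},\qquad w_j>0.$$
*Let $\xi$ be a standard Gaussian vector on the hyperplane $\sum_k\xi_k=0$. There exist $\tau>0$ and $w'_j>0$ such that*
$$W=\sum_jw'_j(-1)^j\,\mathbb EX_v(\varphi_j\mathbf1+\tau\xi),\qquad\sum_jw'_j=\sum_jw_j=\|W\|_*.\tag{4}$$
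*Every $G\in\partial(W)$ satisfies $\langle G,X_v(\boldsymbol\theta)\rangle=1$ whenever $\sum_k\theta_k=\psi$.*

*Proof.* Let $\mathcal C$ and $\mathcal S$ be the real and imaginary parts of the form
$$e^{-i\psi}\prod_k\big(\langle e_0,x_k\rangle+i\langle v,x_k\rangle\big).$$
Their values at $X_v(\boldsymbol\theta)$ are $\cos(\sum_k\theta_k-\psi)$ and $\sin(\sum_k\theta_k-\psi)$, and $\|\mathcal C\|_\sigma\le1$.

The symmetric order-$K$ tensors over $\operatorname{span}(e_0,v)$ form a space of dimension $K+1$. The functional $\mathcal S$ is nonzero on this space, so its kernel $V$ has dimension $K$. Define
$$Z_j(\tau)=(-1)^j\,\mathbb EX_v(\varphi_j\mathbf1+\tau\xi).$$
Since $\xi$ is exchangeable, $Z_j(\tau)$ is symmetric. Since $\sum_k\xi_k=0$, we have $\langle\mathcal S,Z_j(\tau)\rangle=0$ and $\langle\mathcal C,Z_j(\tau)\rangle=1$. In particular, $Z_j(\tau)\in V$.

The $Z_j(0)$ are signed $K$th powers of $K$ pairwise nonparallel planar vectors. They are linearly independent by the Vandermonde determinant, so they form a basis of $V$. By continuity, the $Z_j(\tau)$ remain a basis for small $\tau>0$, and the coordinates $w'_j$ of $W$ remain positive.

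Pairing with $\mathcal C$ gives $\sum_jw'_j=\sum_jw_j\le\|W\|_*$. The triangle inequality gives the reverse bound, proving (4).

A subgradient $G$ is at most one on each atom and satisfies $\langle G,W\rangle=\sum_jw'_j$. It therefore equals one on almost every atom in (4). The term $j=0$ has full support on $\{\sum_k\theta_k=\psi\}$, and continuity completes the proof. ∎

*Step 1: common maximizers of the subgradients.* We claim that, for some $\psi$, every $G\in\partial(\Theta_0)$ satisfies
$$\langle G,X_v(\boldsymbol\theta)\rangle=1\quad\text{whenever }\sum_k\theta_k=\psi.\tag{5}$$
Here $v=e_1$ if $r\le3$, and $v$ ranges over $\mathbb S$ if $r\ge4$.

For $r\le3$, apply Lemma 3(i) with $L=K$ to each entry of $x(\theta)^{\otimes K}$. The Spreading Lemma then gives (5) with $\psi=\pi/2$.

For $r\ge4$, Lemma 3(ii) shows that each $T(v)$ satisfies the hypothesis of the Spreading Lemma with $\psi=0$, and that $\|T(v)\|_*=1$. We need one certificate that works for all $v$.

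Choose real skew-symmetric matrices $J_1,\dots,J_m$ with $J_iJ_l+J_lJ_i=-2\delta_{il}I$. Left multiplication by the generators of a real Clifford algebra gives such matrices. Put
$$M(x)=\langle e_0,x\rangle I+\sum_{i=1}^m\langle e_i,x\rangle J_i.$$
Then $M(x)^\top M(x)\preceq\|x\|^2I$. For a fixed unit vector $z$, the form
$$F(x_1,\dots,x_K)=z^\top M(x_1)\cdots M(x_K)z$$
therefore has spectral norm at most one.

For $v\in\mathbb S$, the matrix $M(v)$ is skew-symmetric and $M(v)^2=-I$. Thus $\langle F,X_v(\boldsymbol\theta)\rangle=\cos\sum_k\theta_k$ and $\langle F,T(v)\rangle=1$. Averaging over $v$ gives $\|\Theta^{(m)}\|_*=1$.

Now let $G\in\partial(\Theta^{(m)})$. The continuous function $v\mapsto\langle G,T(v)\rangle$ is at most one and has mean one. Hence $G\in\partial(T(v))$ for every $v\in\mathbb S$, and the Spreading Lemma gives (5).

*Step 2: all subgradients agree on a large subspace.* If a form of spectral norm one equals one at an atom $\bigotimes_kx_k$, equality in the Cauchy–Schwarz inequality gives
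$$G(x_1,\dots,x_{k-1},z,x_{k+1},\dots,x_K)=\langle z,x_k\rangle\qquad\text{for all }z\in\mathbb R^d.\tag{6}$$
Let $U$ be the span of all tensors obtained from the atoms in (5) by replacing one factor with an arbitrary vector. By (6), all $G\in\partial(\Theta_0)$ have the same orthogonal projection $u$ onto $U$. By (5), $u\ne0$.

Any $K-1$ angles in (5) may be chosen freely. So, for each mode $k$, the space $U$ contains $\mathbb R^d$ in mode $k$ tensored with
$$\mathcal Y=\sum_v\operatorname{span}(e_0,v)^{\otimes(K-1)}$$
in the remaining modes.

Decompose $\mathcal Y$ according to which modes carry $v$ and which carry $e_0$. Different choices give orthogonal spaces. When $s$ modes carry $v$, the space is a copy of the symmetric order-$s$ tensors over $\mathbb R^m$, of dimension $\binom{m+s-1}s$. Hence $\dim\mathcal Y=B$.

Let $E=\operatorname{span}(e_0,\dots,e_m)$. Tensor $\mathcal Y$ with $E$ in mode 1, or with $E^\perp$ in any one of the $K$ modes. These $K+1$ subspaces of $U$ are mutually orthogonal, so $\dim U\ge D$.

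*Step 3: failure of recovery.* The tensor $\Theta_0$ solves (2) only if $\sum_ib_i\mathcal X_i\in\partial(\Theta_0)$ for some $b\in\mathbb R^n$. Projecting onto $U$ places the fixed nonzero vector $u$ in the span of $n<\dim U$ independent standard Gaussian vectors of $U$. This event has probability zero, which proves (i).

The subdifferential has a closed graph and bounded values. For fixed $A$, the set of $\Theta$ for which $\partial(\Theta)$ meets the range of $A^\top$ is therefore closed. Along any sequence tending to $\Theta_0$, the indicator of this event tends to zero almost surely, by (i). Dominated convergence proves (ii). Finally, every neighborhood of $\Theta_0$ contains nonzero tensors of rank at most $r$, so $N(K,r,d)\ge D$. ∎

### 4.3 Proof of Theorem 3

Keep $\Theta_0,U,u$ from Section 4.2, and let $\Pi$ project onto $U\cap u^\perp$. Fix $g$. Take any $\sigma_i\to0$ and any tuning parameters, and let $\hat\Theta_i$ be the estimate from $\Theta_0+\sigma_ig$. Suppose that $h_i=(\hat\Theta_i-\Theta_0)/\sigma_i$ converges to $h$.

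Optimality gives $g-h_i=\mu_iG_i$ with $\mu_i\ge0$ and $G_i\in\partial(\hat\Theta_i)$. Eventually $\hat\Theta_i\ne0$, so $\|G_i\|_\sigma=1$ and the $\mu_i$ are bounded. Passing to a subsequence gives $g-h=\mu G$ with $G\in\partial(\Theta_0)$. Since $\Pi G=0$, we obtain $\|h\|_F\ge\|\Pi g\|_F$.

Fatou's lemma now yields
$$\liminf_{\sigma\to0}\sigma^{-2}R_\sigma(\Theta_0)\ge\mathbb E\|\Pi g\|_F^2\ge D-1.$$
Proximal maps are nonexpansive, so $\inf_\lambda\|\hat\Theta_\lambda-\Theta\|_F$ is Lipschitz in $\Theta$. It is also bounded by $\sigma\|g\|_F$. Thus $R_\sigma$ is continuous, and $R_\sigma(\Theta_0)\le R_\sigma(K,r,d)$. By scaling, $\sigma^{-2}R_\sigma(K,r,d)$ does not depend on $\sigma$, and the theorem follows. ∎

### 4.4 Proof of Proposition 1

Use (4) for $\Theta_\varphi$, and write $X_\xi=X(\varphi_0\mathbf1+\tau\xi)$. As $f$ ranges over bounded measurable functions, the tensors $\mathbb E[f(\xi)X_\xi]$ fill the span of $\{X(\boldsymbol\theta):\sum_k\theta_k=\pi/2\}$. Indeed, a tensor orthogonal to all of them is orthogonal to almost every $X_\xi$.

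The dimension of this span equals the dimension spanned by the functions $e^{i\langle\varepsilon,\boldsymbol\theta\rangle}$, $\varepsilon\in\{\pm1\}^K$, on that hyperplane. Only the two functions with $\varepsilon=\pm\mathbf1$ become proportional, and distinct characters are linearly independent. So the dimension is $2^K-1$.

Requiring $\mathbb Ef=0$ leaves a space of dimension at least $2^K-2$. It contains a nonzero $\Delta=\mathbb E[f(\xi)X_\xi]$ with $A\Delta=0$. For small $t>0$, replacing $w'_0$ by $w'_0+tf(\xi)$ in (4) keeps the weights positive and their total unchanged. Hence $\|\Theta_\varphi+t\Delta\|_*\le\|\Theta_\varphi\|_*$. ∎

### 4.5 Proof of Theorem 4

We construct a feasible tensor of small nuclear norm, and then show that no such tensor is close to $\Theta$.

Take $c\le e^{-7}$ and put $\ell=7+\log(n/d)$, so that $7\le\ell\le cH$. Let $L$ be the least integer with $L\equiv K\pmod2$ and $L\ge2\sqrt{K\ell}$. Then
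$$L\le3\sqrt{K\ell},\qquad3L\le\min(K,1/\varphi),\qquad n\le d^K/16.$$

*Step 1: a feasible tensor.* Let $S$ be a sum of $K$ independent random signs. Write $x(\theta)=e^{i\theta}z+e^{-i\theta}\bar z$, where $z=(e_0-ie_1)/2$. The vectors $z,\bar z$ are Hermitian-orthogonal and have squared norm $1/2$. Therefore
$$\Big\|\sum_jc_jx(\theta_j)^{\otimes K}\Big\|_F^2=\mathbb E\Big|\sum_jc_je^{i\theta_jS}\Big|^2.\tag{7}$$
In particular, $\|\Theta\|_F\le2\varphi\sqrt K\le2L\varphi$.

Use the degree-$L$ nodes and weights of Lemma 3(i) to define $W=\sum_jw_j(-1)^jx(\varphi_j)^{\otimes K}$. Then $\|W\|_*\le2L\varphi$. For $\Theta-W$, the exponential sum in (7) vanishes when $|S|\le L$ and has modulus at most $4\varphi|S|$ otherwise. The bounds $\mathbb ES^4\le3K^2$ and $\mathbb P(|S|>L)\le2e^{-L^2/(2K)}$, with the Cauchy–Schwarz inequality, give
$$\|\Theta-W\|_F\le7\varphi\sqrt K\,e^{-L^2/(8K)}\le7\varphi\sqrt K\,e^{-\ell/2}.$$

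Let $A^+$ be the pseudoinverse of $A$. The tensor $W+A^+A(\Theta-W)$ is feasible for (2). By Lemma 2(i) and (iii), with probability at least $1-2e^{-n/2}$,
$$\|\hat\Theta\|_*\le2L\varphi+4\sqrt{n/d}\,\|\Theta-W\|_F\le2L\varphi+28e^{-7/2}\varphi\sqrt K\le3L\varphi.$$

*Step 2: a test tensor.* Let $M=3L$. Let $G$ be the average of the forms
$$\operatorname{Im}\prod_k\big(\langle e_0,x_k\rangle+i\varepsilon_k\langle e_1,x_k\rangle\big)$$
over sign vectors with $\sum_k\varepsilon_k=M$. Then $\|G\|_\sigma\le1$ and $\langle G,\Theta\rangle=2\sin M\varphi\ge5L\varphi$.

The complex product tensors in this average are orthogonal and have squared norm $2^K$. The standard entropy bound for binomial coefficients gives
$$\|G\|_F^2\le\frac1{\mathbb P(S=M)}\le(K+1)e^{M^2/K}\le(K+1)e^{81\ell}.$$
Combining the two steps,
$$\|\Theta\|_F\le2L\varphi\le\langle G,\Theta-\hat\Theta\rangle\le\sqrt{K+1}\,e^{41\ell}\,\|\Theta-\hat\Theta\|_F.$$
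Substituting the definition of $\ell$ proves the theorem. ∎

### 4.6 Proof of Theorem 5

Every nonzero tensor has $N(\Theta)\ge d$. To see this, apply (6) to one atom of an optimal decomposition and repeat Step 3 of Section 4.2. Together with Theorem 4, this gives the lower bound after decreasing $c$.

If $\varphi\le8/K$, then $H\ge K/64$, and Theorem 1 gives the upper bound. Assume now that $8/K<\varphi\le1/(100\sqrt K)$, so that $H=1/(K\varphi^2)$. Write $a=x(\varphi)$ and $b=x(-\varphi)$.

*Step 1: a damped certificate.* For $1/(4K\varphi)\le\rho\le4/(K\varphi)$, define
$$F(x_1,\dots,x_K)=\operatorname{Im}\prod_k\big(\langle e_0,x_k\rangle+i\rho\langle e_1,x_k\rangle\big).$$
Put $\kappa=\rho^{-2}-1$ and $h(\alpha)=\frac12\log(1+\kappa\sin^2\alpha)$. Since $\rho\le1/2$, we have $\kappa\ge\max\{3,3/(4\rho^2)\}$. Also $Kh(\pi/K)\le8\pi^2K\varphi^2\le0.01$.

The interval $J=\{\alpha:|\alpha|\le\pi/2,\ \kappa\sin^2\alpha\le1/4\}$ contains $[-\pi/K,\pi/K]$. On $J$,
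$$h''(\alpha)=\kappa\,\frac{1-(\kappa+2)\sin^2\alpha}{(1+\kappa\sin^2\alpha)^2}\ge\frac\kappa3.$$

The function $q(\alpha)=\log\sin K\alpha-Kh(\alpha)$ satisfies $q''\le-K\kappa/3$ on $(0,\pi/K)$. Its unique maximizer $\alpha_*$ depends continuously on $\rho$. Its maximum satisfies $q_*\ge q(\pi/(2K))\ge-0.01$. This bound and $q'(\pi/(2K))<0$ imply $1/K\le\alpha_*\le\pi/(2K)$.

At the smallest allowed $\rho$, we have $\rho^{-1}\tan\alpha_*\ge4\varphi$. At the largest, we have $\rho^{-1}\tan\alpha_*\le\varphi/2$. We can therefore fix $\rho$ with $\tan\alpha_*=\rho\tan\varphi$. Set $G=e^{-q_*}F$. Then
$$\|G\|_F^2\le2(1+\rho^2)^K\le2e^{16H}.$$

*Step 2: quadratic decay.* Consider an atom $X=\bigotimes_kx_k$. Changing signs of its factors, we may write their projections onto $\operatorname{span}(e_0,e_1)$ as $t_kx(\theta_k)$, with $0\le t_k\le1$ and $|\theta_k|\le\pi/2$. Let $\alpha_k=\arg(\cos\theta_k+i\rho\sin\theta_k)$, and let $\bar\alpha$ be their mean. Then
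$$\langle F,X\rangle=\Big(\prod_kt_k\Big)e^{-\sum_kh(\alpha_k)}\sin K\bar\alpha.$$
In particular, $\langle G,a^{\otimes K}\rangle=1$ and $\langle G,b^{\otimes K}\rangle=-1$.

By reflection, assume $\bar\alpha\ge0$; the other case has $b$ in place of $a$. Put $\Delta=\sum_k\|x_k-a\|^2$. We claim that
$$1-|\langle G,X\rangle|\ge\frac{\min(1,\Delta)}{20K}.\tag{8}$$
This is clear if $\langle G,X\rangle=0$. Otherwise, put $\eta=-\log|\langle G,X\rangle|$ and consider three cases.

- If some $\alpha_k\notin J$, then $\eta\ge\frac12\log\frac54-0.01\ge0.1$.
- If all $\alpha_k\in J$ and $\bar\alpha\ge\pi/K$, convexity gives $\eta\ge K\{h(\pi/K)-h(\pi/(2K))\}\ge\kappa\pi^2/(8K)\ge1/K$.
- In the remaining case, strong convexity of $h$ and strong concavity of $q$ give $\eta\ge\sum_k(1-t_k)+\frac\kappa6\sum_k(\alpha_k-\alpha_*)^2$. Since $d\theta/d\alpha\le1/\rho$ and $\|x_k-a\|^2\le2(1-t_k)+(\theta_k-\varphi)^2$, we obtain $\eta\ge\Delta/8$.

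The inequality $1-e^{-\eta}\ge\frac12\min(1,\eta)$ now proves (8).

*Step 3: perturbing the certificate.* Let $\mathcal T$ be spanned by the tensors obtained from $a^{\otimes K}$ or $b^{\otimes K}$ by replacing one factor. Then $\dim\mathcal T\le2Kd$. Let $Z$ be the projection of $g$ onto $\mathcal T^\perp$.

Expand $\bigotimes_k\{a+(x_k-a)\}$. The terms with at most one difference lie in $\mathcal T$. Grouping the others by their first two differences gives
$$|\langle Z,X\rangle|\le\|Z\|_\sigma\sum_{k<l}\|x_k-a\|\,\|x_l-a\|.$$
Together with $|\langle Z,X\rangle|\le\|Z\|_\sigma$, this yields $|\langle Z,X\rangle|\le K\|Z\|_\sigma\min(1,\Delta)$.

Set $\lambda=20K^2\|Z\|_\sigma$. By (8), $\|G+Z/\lambda\|_\sigma\le1$. The inner product of this tensor with $\Theta_\varphi$ is $2\ge\|\Theta_\varphi\|_*$, so it is a subgradient. Since $\|Z\|_\sigma\le\|g\|_\sigma+\|g-Z\|_F$, Lemma 2(ii) gives
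$$\delta(\Theta_\varphi)\le4Kd+4e^{16H}\mathbb E\lambda^2\le CK^5(\log K)\,d\,e^{16H}.$$
Lemma 1 completes the proof. ∎

## 5 Conclusions

The optimality of the matrix nuclear norm does not extend to tensors. At every fixed order, the worst-case sample complexity of the tensor nuclear norm exceeds the parameter count by a factor of order $r^{K-2}$. At rank two, it is exponential in the order. The cause is that low-rank tensors with coherent factors have optimal atomic decompositions spanning a very large space, and this fixes most coordinates of any dual certificate.

Two questions remain. When $K$ grows and $r\ge3$, our bounds need not match up to polynomial factors, so the exact joint dependence on $r$ and $K$ is open. Our lower bounds also concern the real nuclear norm specifically. They leave open whether some other convex penalty recovers every tensor of CP rank $r$ from a nearly optimal number of measurements.

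## Appendix A Technical Lemmas

**Lemma 1.** *For $\Theta\ne0$, we have $N(\Theta)\le C\{1+\delta(\Theta)\}$ and $R_\sigma(\Theta)\le\sigma^2\delta(\Theta)$.*

*Proof.* Put $t=n/\sqrt{n+1}-\sqrt{\delta(\Theta)}$. By Chandrasekaran et al. (2012, Corollary 3.3 and Proposition 3.6), if $t\ge0$, then $\Theta$ is the unique solution of (2) with probability at least $1-e^{-t^2/2}$. This proves the first bound.

The second bound is standard (Oymak and Hassibi, 2016). For $G\in\partial(\Theta)$, the proximal map with parameter $\lambda$ sends $\Theta+\lambda G$ to $\Theta$. Nonexpansiveness gives $\|\hat\Theta_\lambda-\Theta\|_F\le\|\sigma g-\lambda G\|_F$. Minimize over $\lambda$ and $G$, square, and take expectations. ∎

**Lemma 2** (Known estimates).

*(i) (Hu, 2015; Wang and Li, 2020, Lemma 2.) On $(\mathbb R^p)^{\otimes K}$, we have $\|X\|_*\le p^{(K-1)/2}\|X\|_F$. By duality, $\|X\|_F\le p^{(K-1)/2}\|X\|_\sigma$.*

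*(ii) (Tomioka and Suzuki, 2014.) A standard Gaussian tensor in $(\mathbb R^d)^{\otimes K}$ satisfies $\mathbb E\|g\|_\sigma^2\le CKd\log K$.*

*(iii) (Davidson and Szarek, 2001.) Let $A$ be an $n\times p$ standard Gaussian matrix with $n\le p/16$, and fix $z\in\mathbb R^p$. With probability at least $1-2e^{-n/2}$, all $n$ singular values of $A$ are at least $\sqrt p/2$, and $\|Az\|\le2\sqrt n\,\|z\|$.*

Let $\mathcal P_L$ be the space of homogeneous polynomials of degree $L$ in $(\cos\theta,\sin\theta)$. Over $\mathbb C$, it is spanned by the functions $e^{it\theta}$ with $|t|\le L$ and $t\equiv L\pmod2$. The next identities are of the type introduced by Riesz (1914).

**Lemma 3** (Alternating interpolation).

*(i) Let $0<\varphi<\pi/(2L)$ and $\varphi_j=(\pi/2+j\pi)/L$. There are $w_j>0$ with sum $2\sin L\varphi$ such that*
$$p(\varphi)-p(-\varphi)=\sum_{j=0}^{L-1}w_j(-1)^jp(\varphi_j)\qquad\text{for all }p\in\mathcal P_L.$$

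*(ii) There are $w_j>0$ with sum one such that*
$$-\frac{p''(0)}{K^2}=\sum_{j=0}^{K-1}w_j(-1)^jp(j\pi/K)\qquad\text{for all }p\in\mathcal P_K.$$

*Proof.* (i) The function
$$\ell_j(\theta)=\frac{(-1)^{j+1}}L\cos(L\theta)\cot(\theta-\varphi_j)$$
belongs to $\mathcal P_L$. It equals one at $\varphi_j$ and vanishes at the other nodes. Thus $p-\sum_jp(\varphi_j)\ell_j$ vanishes at all $L$ nodes and is a multiple of the even function $\cos L\theta$. Subtracting its values at $\pm\varphi$ gives the identity with
$$w_j=\frac{\cos L\varphi}L\{\cot(\varphi_j-\varphi)-\cot(\varphi_j+\varphi)\}.$$
These weights are positive because $0<\varphi_j-\varphi<\varphi_j+\varphi<\pi$. Taking $p=\sin L\theta$ gives their sum.

(ii) For $p=e^{i(K-2s)\theta}$, the required identity is
$$a_s:=(1-2s/K)^2=\sum_jw_je^{-2\pi ijs/K},\qquad0\le s\le K.$$
Since $a_0=a_K=1$, discrete Fourier inversion gives a unique solution, and $\sum_jw_j=1$. The weight $w_0$ is the mean of $a_0,\dots,a_{K-1}$, so it is positive.

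The cyclic second difference of $(a_s)$ is $8/K^2-(8/K)\mathbf1_{\{s=0\}}$. Taking Fourier coefficients gives
$$w_j=\frac2{K^2\sin^2(\pi j/K)}>0\qquad\text{for }j\ne0.\qquad∎$$
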